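\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}_N}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}

\title{Lifetimes of multistable activity in dense networks of two-state units: an Eyring--Kramers law with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
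\maketitle

\begin{abstract}
Networks of excitable two-state units with Arrhenius activation can have several stable levels of activity. These levels depend on the waiting time in the excited state only through its mean, and a finite network leaves each of them after a long random time. Here the scale of this lifetime is determined up to a factor $1+o(1)$ for the microscopic dynamics on dense undirected networks with finitely many classes of nodes, with or without degree correlations. The waiting time distribution needs only a finite moment of some order greater than one, so fixed delays and power laws of infinite variance are included. The network starts in local equilibrium, and the mean-field free energy is assumed to have nondegenerate critical points, only one of them at the escape level. The lifetime is then asymptotically exponential and its scale obeys an Eyring--Kramers formula. For waiting times of finite variance the formula also gives the mean. The shape of the distribution enters through one number, the growth rate at the saddle of the mean-field equation with memory. As a consequence, more variable waiting times prolong the lifetime, and a fixed delay gives the shortest one, which still exceeds half of the Markovian value.
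\end{abstract}

\section{Introduction}

A noisy excitable element can often be reduced to two states. It leaves the rest state by a rare activation and returns after an excursion whose duration is in general not exponentially distributed \cite{Lindner}. Globally coupled ensembles of such units have been studied through mean-field equations with memory \cite{Prager,Kouvaris,Escaff}, and the fluctuations of finite ensembles have been studied in the memoryless case \cite{Pinto}.

Christ, Sonnenschein and Schimansky-Geier \cite{Christ} placed these units on random networks and found that two different degrees suffice for tristability. Their steady states are the same for an exponential waiting time and for a fixed delay of equal mean. This is an instance of the insensitivity known from queueing theory \cite{Zachary}. In a finite network, however, every such state is only metastable. How long it lasts, and whether the memory of the units matters for this, cannot be decided from the steady-state equations.

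For Markovian mean-field spin systems sharp lifetime formulas go back to Bovier, Eckhoff, Gayrard and Klein \cite{BEGK}. Couplings of product form, which correspond to the heterogeneous mean-field approximation, are treated in \cite{BdHM}, and for dense random graphs the mean lifetime was obtained up to factors of order one in \cite{BMP,BdHMPS}. For units with general waiting times less is known. The closest result is that of Ball, Britton and Neal \cite{BBN} on the extinction of a homogeneous SIS epidemic, where the exponent depends on the mean infectious period and the prefactor on its distribution. That escape ends in an absorbing state and does not cross an interior saddle. Exponents for heterogeneous epidemics and for other non-Markovian populations have been calculated by Hamiltonian methods \cite{Clancy,Vilk}. In reaction-rate theory, Grote and Hynes \cite{GH,HTB} argued for a particle with memory friction that the escape rate is proportional to the growth rate of the unstable mode at the barrier.

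In this paper a law of the Grote--Hynes type is proved for the network model of \cite{Christ}, with degrees proportional to the number of nodes as in that work. It holds on the actual network, without a mean-field replacement of the adjacency matrix, and for every waiting time distribution with a moment of order greater than one. The free energy landscape has to be nondegenerate, with a single critical point at the escape level, and the network starts in local equilibrium.

The proof tests a resolvent equation against an error-function profile at the saddle. This strategy comes from work on non-reversible diffusions and Markov chains \cite{LeeSeo,LPM,LMS}. The difficulty here is that every excited unit carries a clock which runs deterministically, so the Markovian description has $N$ continuous variables and is not elliptic. Two ingredients overcome this. One is an explicit reaction coordinate built from the remaining excitation times. The other is a comparison with the network in which one unit is held excited, which converts the randomness of the activations into control of all clock variables.

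Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:stat} calculates the stationary flux across the saddle, and Section~\ref{sec:escape} derives the lifetime from it. Section~\ref{sec:binary} discusses the role of the waiting time distribution and applies the result to random binary networks. Two static estimates are proved in the appendices.

\section{Two-state units on dense networks}\label{sec:model}

\subsection{Microscopic dynamics}

Each of $N$ units is at rest, $s_i=0$, or excited, $s_i=1$. The adjacency matrix $A$ is symmetric, has zero diagonal, and has entries in $[0,1]$. As in \cite{Christ}, a resting unit is activated at the rate
\begin{equation}\label{eq:rate}
\gamma_i(s)=\gamma_0\exp\Big[-\frac1D\Big(1-\frac{\sigma}{N}\sum_jA_{ij}s_j\Big)\Big]
=\frac1\tau\,e^{h+(Js)_i},
\end{equation}
where $D>0$ is the noise intensity, $\sigma>0$ the coupling strength, $h=\log(\gamma_0\tau)-1/D$ and $J=\sigma A/(DN)$. For an excited unit put $\gamma_i(s)=0$.

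After each activation the unit stays excited for an independent time with law $w$ and then relaxes. Here $w$ is a probability measure on $(0,\infty)$ with mean $\tau$ and survival function $z(t)=w((t,\infty))$. It need not have a density. The only requirement is the following.
\begin{itemize}
\item[(W)] $\int t^{1+\vartheta}\,w(\dd t)<\infty$ for some $\vartheta\in(0,1]$.
\end{itemize}
None of $\gamma_0,D,\sigma,w$ depends on $N$.

In the \emph{stationary state} the configuration $s$ has a probability proportional to
\begin{equation}\label{eq:gibbs}
\mu(s)=\exp\Big(h\sum_is_i+\tfrac12 s^{T}Js\Big),
\end{equation}
and, given $s$, the remaining times of the excited units are independent with density $z/\tau$. Stationarity is checked in Lemma~\ref{lem:rev}.

\subsection{Heterogeneous mean field and free energy}\label{sec:mf}

The networks are assumed to have a limiting block structure. Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.
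\begin{itemize}
\item[(N)] Every node $i$ belongs to a class $l(i)\in\{1,\dots,K\}$, and the fractions of nodes in the classes tend to numbers $\nu_l>0$. For a fixed symmetric matrix $(q_{lm})$, the matrix $\tilde A_{ij}=q_{l(i)l(j)}$ satisfies $\|A-\tilde A\|=o(N)$.
\end{itemize}
This holds almost surely if the edges are drawn independently with probabilities $q_{lm}$. Uncorrelated networks with degrees $\hat k_lN$ correspond to $q_{lm}=\hat k_l\hat k_m/\langle\hat k\rangle$, where $\langle\cdot\rangle$ is the average with weights $\nu_l$. Other choices of $q$ describe degree correlations or communities.

Let $P_l(s)$ be the fraction of excited units in class $l$. The heterogeneous mean-field equation is
\begin{equation}\label{eq:mf}
P_l(t)=\frac1\tau\int_0^\infty z(t')\,\big(1-P_l(t-t')\big)\exp\Big(h+\frac\sigma D\sum_mq_{lm}\nu_mP_m(t-t')\Big)\dd t'.
\end{equation}
Its steady states are the critical points of the free energy
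\[
F(P)=\sum_l\nu_l\big[P_l\log P_l+(1-P_l)\log(1-P_l)-hP_l\big]-\frac{\sigma}{2D}\sum_{l,m}\nu_l\nu_mq_{lm}P_lP_m
\]
on $[0,1]^K$. A \emph{stable state} will mean a local minimum of $F$. A \emph{cell} is the set of configurations with a given value of $P(s)$. By (N) and Stirling's formula, uniformly over cells $\cC$ and $s\in\cC$,
\begin{equation}\label{eq:cell}
|\cC|\,\mu(s)=e^{-NF(P(s))+o(N)} .
\end{equation}

Fix a stable state $P^*$ and suppose that there is another one. Let $H$ be the lowest level at which $P^*$ is connected to another stable state within $\{F\le H\}$.
\begin{itemize}
\item[(F)] All critical points of $F$ are nondegenerate, and exactly one of them, $P^\ddagger$, has $F=H$.
\end{itemize}
Let $W$ be the component of $\{F<H\}$ that contains $P^*$. It contains no other stable state. Near every noncritical point, $F$ is strictly monotone in some coordinate. On the faces of the cube this is due to the logarithms. Hence $P^\ddagger$ is the only point at which $\overline W$ touches the rest of $\{F\le H\}$. It is therefore a saddle of index one, and its two downhill directions lead into $W$ and into a different component $W'$ of $\{F<H\}$. The same observation, together with nondegeneracy, shows that every component of a sublevel set of $F$ contains a stable state.

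\subsection{Lifetime of a stable state}

Define $\lambda_0$ by letting $\lambda_0\tau$ be the positive eigenvalue of $-\diag(P_l^\ddagger/\nu_l)\nabla^2F(P^\ddagger)$. Let $\lambda$ be the unique positive solution of
\begin{equation}\label{eq:char}
\hat z(\lambda):=\int_0^\infty e^{-\lambda t}z(t)\,\dd t=\frac{\tau}{1+\lambda_0\tau}.
\end{equation}
This is the growth rate of the unstable mode of \eqref{eq:mf} at $P^\ddagger$. For exponential waiting times $\lambda=\lambda_0$.

The function $NF$ is accurate only up to $o(N)$, which is too coarse for a prefactor. The formula therefore uses the free energy of the individual nodes,
\[
\cF(x)=\sum_i\big[x_i\log x_i+(1-x_i)\log(1-x_i)-hx_i\big]-\tfrac12x^TJx,\qquad x\in(0,1)^N .
\]
Identify $P$ with the vector $(P_{l(i)})_i$. For large $N$, $\cF$ has unique critical points $x^*$ and $x^\ddagger$ near $P^*$ and $P^\ddagger$ (Lemma~\ref{lem:crit}). Put $\Theta^*=\diag(x_i^*(1-x_i^*))$ and define $\Theta^\ddagger$ likewise.

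Choose $\rho>0$ so small that the closed ball of radius $2\rho$ about $P^*$ lies in $W$ and those about the other stable states miss $\overline W$. Let $\cO$ be the set of configurations with $\|P(s)-P^*\|\le\rho$. Let $\cB_\rho$ be the set of those for which $P(s)$ is within $\rho$ of another stable state. The \emph{lifetime} is $T=\inf\{t\ge0:s(t)\in\cB_\rho\}$.

\begin{theorem}\label{thm:main}
Assume {\rm(W)}, {\rm(N)} and {\rm(F)}, and start the network in the stationary state conditioned on $\cO$. Put
\begin{equation}\label{eq:EK}
\cT=\frac{2\pi}{\lambda}\,
\sqrt{\frac{|\det(I-\Theta^\ddagger J)|}{\det(I-\Theta^*J)}}\;
e^{\cF(x^\ddagger)-\cF(x^*)} .
\end{equation}
Then $\PP(T>t\,\cT)\to e^{-t}$ as $N\to\infty$, for every $t\ge0$. If $w$ has finite variance, then also $\E T/\cT\to1$.
\end{theorem}

Both determinants are of order one, and $\log\cT=N(H-F(P^*))+o(N)$. Apart from $\lambda$, every factor in \eqref{eq:EK} depends on $w$ only through $\tau$.

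In the proof the unit of time is chosen so that $\tau=1$. The letters $c,C$ denote positive constants independent of $N$. The rates of resting units lie between two such constants. The Hanson--Wright inequality \cite{RV} will be used repeatedly: if the $\zeta_i$ are independent, centred and uniformly sub-Gaussian, then for every matrix $E$
\begin{equation}\label{eq:HW}
\PP\big(|\zeta^TE\zeta-\E\,\zeta^TE\zeta|>r\big)\le2\exp\Big[-c\min\Big(\frac{r^2}{\|E\|_{\rm HS}^2},\frac{r}{\|E\|}\Big)\Big].
\end{equation}
If the entries of $E$ are $O(1/N)$, both norms and the mean are $O(1)$.

\section{Stationary behavior near the saddle}\label{sec:stat}

\subsection{Time reversal}

Let $X_i(t)$ be the remaining time and $X_i^-(t)$ the elapsed time of the current excitation of unit $i$. Both are zero at rest. Initially, give the pair $(X_i^-,X_i)$ of an excited unit the law obtained by choosing a length $a$ according to $a\,w(\dd a)$ and splitting it uniformly. Each of the two parts then has density $z$.

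The stationarity in the next lemma is classical \cite{Zachary}. A short proof is included because the reversal is needed as well.

\begin{lemma}\label{lem:rev}
Let the weights $\mu(s)>0$ satisfy $\mu(s+e_i)=\gamma_i(s)\mu(s)$ whenever $s_i=0$, as \eqref{eq:gibbs} does. Started from these weights, the process is stationary. Its law on $[0,t]$ is invariant under the reflection $r\mapsto t-r$, which exchanges $X$ and $X^-$.
\end{lemma}

\begin{proof}
Describe a history by the excitation intervals that meet $[0,t]$. As reference measure for one interval, take Lebesgue measure for its starting point and $w$ for its length. This measure is reflection invariant, and its restriction to the intervals containing $0$ is the initial law above. The history has a density proportional to
\[
\mu(s(0))\prod_{\text{activations }(i,r)}\gamma_i(s(r-))\;\exp\Big(-\int_0^t\sum_i\gamma_i(s(r))\,\dd r\Big)
\]
on the families in which intervals of the same unit are disjoint. Almost everywhere all endpoints are distinct. Applying the balance relation at each flip gives
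\[
\mu(s(0))\prod_{\text{activations }(i,r)}\gamma_i(s(r-))=\mu(s(t))\prod_{\text{relaxations }(i,r)}\gamma_i(s(r+)).
\]
So the density is reflection invariant. Since the initial law is symmetric in $X$ and $X^-$, the law at time $t$ equals the initial law.
\end{proof}

From now on $\mu[\cdot]$ denotes the integral over the stationary process, left unnormalized as in \eqref{eq:gibbs}. Omitted time arguments are zero, and functions on $[0,\infty)^N$ are evaluated at $X$ unless stated otherwise.

The process $X$ is Markovian. It follows the flow $\xi\mapsto(\xi-t)_+$ and jumps at activations. Call a bounded measurable function $u(\xi)$ \emph{regular} if it is uniformly Lipschitz along this flow, and write $\dot u$ for its derivative along the flow. The generator is
\[
Lu=\dot u+\sum_i\gamma_i(s)\int\nabla_{i,a}u\;w(\dd a),\qquad \nabla_{i,a}u(\xi)=u(\xi+ae_i)-u(\xi).
\]
For regular $u$, Dynkin's formula holds and $\mu[Lu]=0$.

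Let $\mu_i=\gamma_i\mu$, a measure on $\{\xi_i=0\}$. On $\{\xi_i=a>0\}$ the law of $X$ is $\mu_i\otimes z(a)\,\dd a$. By reversal, $\mu_i$ is also the intensity per unit time of the state just after a relaxation of unit $i$.

For $x\in(0,1)^N$ let $\PP_x$ be the law under which the units are independent, unit $i$ is excited with probability $x_i$, and the times of the excited units are distributed as above. Expanding \eqref{eq:gibbs} around $x$ gives the exact identity
\begin{equation}\label{eq:prod}
\frac{\dd\mu}{\dd\PP_x}=\exp\Big(-\cF(x)-\nabla\cF(x)\cdot\zeta+\tfrac12\zeta^TJ\zeta\Big),\qquad\zeta=s-x .
\end{equation}

\subsection{Reaction coordinate}\label{sec:coord}

Let $\bar v$ be the eigenvector belonging to $\lambda_0$ and put $\bar b_l=\nu_l\bar v_l/P_l^\ddagger$, so that $\nabla^2F(P^\ddagger)\bar v=-\lambda_0\bar b$. Normalize by $\bar b\cdot\bar v=1$, and let $\bar v$ point into $W'$. The Hessian is positive definite on the hyperplane orthogonal to $\bar b$. Write $y(P)=\bar b\cdot(P-P^\ddagger)$. The following facts are proved in Appendix~\ref{app:crit}.

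\begin{lemma}\label{lem:crit}
Let $P$ be $P^*$ or $P^\ddagger$. For small $c$ and large $N$, $\cF$ has exactly one critical point $x$ with $\|x-P\|\le c\sqrt N$. It satisfies $\|x-P\|=o(\sqrt N)$, $c\le x_i\le1-c$ and $c\le|\det(I-\Theta J)|\le C$. The Hessian $\Theta^{-1}-J$ has the same index as $\nabla^2F(P)$.

For the Hessian $\cH$ at $x^\ddagger$ there are numbers $\lambda_{0,N}\to\lambda_0$ and vectors $v,b$ with
\[
\cH v=-\lambda_{0,N}\,b,\qquad v_i=x_i^\ddagger b_i,\qquad b\cdot v=1,\qquad |b_i|\le CN^{-1/2},\qquad\|v-\bar v/\sqrt N\|\to0 .
\]
\end{lemma}

In the rest of the proof, $\lambda_0$ stands for $\lambda_{0,N}$ and $\lambda$ for the corresponding solution of \eqref{eq:char}. This changes $\cT$ by a factor $1+o(1)$. Put
\[
\chi(a)=\frac{1-e^{-\lambda a}}{\lambda},\qquad m_n=\int\chi^n z\,\dd a,\qquad\varsigma^2=m_2-m_1^2,\qquad d=\frac12\int\chi^2\,\dd w,\qquad\kappa=\frac\lambda d .
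\]
These numbers converge to positive limits. Since $\chi'=1-\lambda\chi$, integration by parts and \eqref{eq:char} give
\[
\int\chi\,\dd w=\frac1{1+\lambda_0},\qquad\lambda m_1=\frac{\lambda_0}{1+\lambda_0},\qquad d=m_1-\lambda m_2 .
\]
It follows that
\begin{equation}\label{eq:FD}
\frac{m_1^2}{\lambda_0}-\varsigma^2=\frac{m_1}{\lambda}-m_2=\frac1\kappa>0 .
\end{equation}
In particular $m_1^2/\varsigma^2>\lambda_0$, also in the limit, so for large $N$
\begin{equation}\label{eq:pos}
\nabla^2F(P^\ddagger)+\frac{m_1^2}{\varsigma^2}\,\bar b\,\bar b^T\ \ge\ c\,I .
\end{equation}

For the remainder of Section~\ref{sec:stat} write $x=x^\ddagger$, $\zeta=s-x$ and $\gamma_i^\ddagger=x_i/(1-x_i)$. The reaction coordinate is
\begin{equation}\label{eq:ell}
\ell(\xi)=\sum_ib_i\big(\chi(\xi_i)-m_1x_i\big)=m_1\,b\cdot\zeta+\sum_ib_is_i\big(\chi(\xi_i)-m_1\big).
\end{equation}
It is regular because $\chi(0)=0$. Since $x$ is a critical point,
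\begin{gather*}
\gamma_i(s)=\gamma_i^\ddagger e^{(J\zeta)_i}(1-s_i)=x_i+x_i(J\zeta)_i-\gamma_i^\ddagger\zeta_i+r_i,\\
r_i=-\gamma_i^\ddagger\zeta_i(J\zeta)_i+O\big((J\zeta)_i^2\big).
\end{gather*}
Moreover $L\chi(\xi_i)=\lambda\chi(\xi_i)-s_i+\gamma_i(s)/(1+\lambda_0)$. The eigenvalue equation reads $(Jv)_i=(1+\lambda_0+\gamma_i^\ddagger)b_i$, and it cancels all terms linear in $\zeta$:
\begin{equation}\label{eq:drift}
L\ell=\lambda\ell+\varepsilon_1,\qquad\sum_ib_i^2\gamma_i(s)=1+\varepsilon_2,
\end{equation}
with $\varepsilon_1=\sum_ib_ir_i/(1+\lambda_0)$ and $\varepsilon_2=\sum_ib_i^2(\gamma_i(s)-x_i)$.

Up to these errors, $\ell$ has drift $\lambda\ell$ and diffusion coefficient $d$. The next lemma, proved in Appendix~\ref{app:gauss}, says that its stationary density near the saddle is proportional to $e^{\kappa\ell^2/2}$, and identifies the constant. Let $\cN$ be the open ball of radius $\delta$ about $P^\ddagger$, and put
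\[
R=\log^2N,\qquad\omega=\frac{\kappa m_1}{\lambda_0}\,v .
\]

\begin{lemma}\label{lem:gauss}
{\rm(a)} One has $\mu(\cO)=(1+o(1))\,e^{-\cF(x^*)}\det(I-\Theta^*J)^{-1/2}$. Events of $\PP_{x^*}$-probability $o(1)$ have probability $o(1)$ under $\mu(\cdot\,|\,\cO)$.

{\rm(b)} If $\delta$ is small, there is $p>1$ such that the following holds uniformly for $|t|\le R+2$. There is a product law $\QQ_t$ whose one-unit densities with respect to $\PP_{x^\ddagger}$ are at most $2$, and under which the mean of $s$ is at distance $o(1)$ from $x^\ddagger+t\omega$. The measure
\[
\mathfrak m_t=e^{\cF(x^\ddagger)}\,e^{-\kappa\ell^2/2}\,\one\{P(s)\in\cN,\ |\ell-t|\le1\}\,\mu
\]
has a density bounded in $L^p(\QQ_t)$. For every continuous $\theta$ supported in $[-1,1]$,
\[
\mathfrak m_t[\theta(\ell-t)]=\sqrt{\frac{\kappa}{2\pi}}\;|\det(I-\Theta^\ddagger J)|^{-1/2}\int\theta\;+o(1).
\]
\end{lemma}

\subsection{Flux across the saddle}

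By Lemma~\ref{lem:gauss}(a), the flux predicted by the theorem is
\[
\Phi:=\frac{\mu(\cO)}{\cT}=(1+o(1))\,\frac{\lambda}{2\pi}\,|\det(I-\Theta^\ddagger J)|^{-1/2}e^{-\cF(x^\ddagger)}=e^{-NH+o(N)} .
\]
Fix a smooth $\theta\ge0$ with support in $[-1,1]$ and integral one. Let $\Psi$ decrease from $1$ to $0$ with
\[
\Psi'(r)=-c_N\,e^{-\kappa r^2/2}\int_{-\infty}^r\big(\theta(r'+R)-\theta(r'-R)\big)\dd r' .
\]
The normalizing constant is $c_N=(1+o(1))\sqrt{\kappa/2\pi}$. Define
\[
\cS_\pm=d\,c_N\,\theta(\ell\mp R)\,e^{-\kappa\ell^2/2}\,\one\{P(s)\in\cN\}.
\]
Lemma~\ref{lem:gauss}(b) and $d\kappa=\lambda$ give
\begin{equation}\label{eq:S}
\mu[\cS_\pm]=(1+o(1))\,\Phi,\qquad0\le\cS_\pm\le Ce^{-cR^2}.
\end{equation}

\begin{proposition}\label{prop:flux}
If $\delta$ is small, there is a function $\psi(\xi)\in[0,1]$, equal to $1$ on $\cO$ and to $0$ on $\cB_{2\rho}$, such that for every regular $u$
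\[
-\mu\big[\psi(X^-)\,Lu(X)\big]=\mu\big[u(X^-)\,\cS_-(X)\big]-\mu\big[u(X^-)\,\cS_+(X)\big]+o(\Phi)\sup|u| .
\]
\end{proposition}

\begin{proof}
\emph{Inside $\cN$.} The jumps of $\ell$ are $O(N^{-1/2})$. The first three derivatives of $\Psi$ are bounded by $CR^2e^{-\kappa r^2/2}$ and vanish for $|r|\ge R+1$. By Taylor's formula and \eqref{eq:drift},
\[
L\Psi(\ell)=\lambda\ell\,\Psi'(\ell)+d\,\Psi''(\ell)+O\Big(R^2e^{-\kappa\ell^2/2}\big(|\varepsilon_1|+|\varepsilon_2|+N^{-1/2}\big)\Big)\one\{|\ell|\le R+2\}.
\]
On $\cN$ the first two terms add up to $\cS_+-\cS_-$.

The quantity $\sqrt N|\varepsilon_1|$ is bounded by the absolute values of two quadratic forms in $\zeta$ with entries $O(1/N)$. The quantity $\sqrt N|\varepsilon_2|$ is bounded by $C\|J\zeta\|$ plus the absolute value of a linear form of norm $O(1)$. Under $\QQ_t$ the mean of $\zeta$ has norm $O(R)$. By \eqref{eq:HW}, all finite $L^q(\QQ_t)$ norms of $\varepsilon_1$ and $\varepsilon_2$ are therefore $O(R^2N^{-1/2})$. Cover $|\ell|\le R+2$ by $O(R)$ windows $|\ell-t|\le1$, and use H\"older's inequality with Lemma~\ref{lem:gauss}(b) in each. This gives
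\begin{equation}\label{eq:local}
\mu\Big[\big|\one\{P(s)\in\cN\}\,L\Psi(\ell)-\cS_++\cS_-\big|\Big]\le CR^5N^{-1/2}\,\Phi .
\end{equation}

\emph{Outside $\cN$.} By the geometry described in Section~\ref{sec:mf}, for small $\eta>0$ the set $\{F\le H+\eta\}\setminus\cN$ splits into two disjoint compact sets $\Omega_-$ and $\Omega_+$. Here $\Omega_-$ is a small thickening of $\overline W\setminus\cN$, and $\pm y>0$ on $\Omega_\pm\cap\partial\cN$. Put
\[
\psi=\Psi(\ell)\ \text{ if }P(s)\in\cN,\qquad\psi=\one\{P(s)\in\Omega_-\}\ \text{ otherwise}.
\]
For small $\delta$ and $\eta$ this function has the required values on $\cO$ and $\cB_{2\rho}$.

Call a state \emph{exceptional} if $F(P(s))\ge H+\eta/2$, or if $P(s)$ is within $N^{-1/2}$ of both $\Omega_\pm$ and $\partial\cN$ while $\pm\ell\le R+2$. At all other states $L\psi=\one\{P(s)\in\cN\}L\Psi(\ell)$, and a relaxation that leads to such a state does not change $\psi$.

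The exceptional states have weight at most $e^{-N(H+c)}$. For the first kind this follows from \eqref{eq:cell}. For the second kind, condition on $s$. By Lemma~\ref{lem:crit}, the first term on the right of \eqref{eq:ell} is $\sqrt N(m_1y+o(1))$. The second is a sum of independent centred terms of size $O(N^{-1/2})$ with variance $\varsigma^2(1+O(\delta)+o(1))$. Bernstein's inequality bounds the probability of $\pm\ell\le R+2$ by
\[
\exp\Big(-N\,(1-O(\delta))\,\frac{m_1^2y^2}{2\varsigma^2}+o(N)\Big).
\]
Together with \eqref{eq:cell} and \eqref{eq:pos}, this bounds the weight by $\exp(-N(H+c\delta^2-C\delta^3)+o(N))$, which suffices for small $\delta$.

It follows that \eqref{eq:local} holds, with a different constant, for $L\psi$ in place of $\one\{P(s)\in\cN\}L\Psi(\ell)$. Also, the jumps of $\psi$ at relaxations have total intensity at most $CNe^{-N(H+c)}=o(\Phi)$.

\emph{Reversal.} Lemma~\ref{lem:rev} gives $\mu[\psi(X^-(0))\,u(X(t))]=\mu[u(X^-(0))\,\psi(X(t))]$ for all $t\ge0$. Subtract the identity for $t=0$ and apply Dynkin's formula to both sides:
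\[
\int_0^t\mu\big[\psi(X^-(0))\,Lu(X(r))\big]\dd r=\int_0^t\mu\big[u(X^-(0))\,L\psi(X(r))\big]\dd r+t\,o(\Phi)\sup|u| .
\]
The last term accounts for the jumps of $\psi$ at relaxations. If no flip occurs in $[0,r]$, then $X^-(0)$ is the image of $X^-(r)$ under the flow. So, at fixed $N$, replacing $X^-(0)$ by $X^-(r)$ changes the integrands by an amount that vanishes as $r\to0$. After this replacement they are constant by stationarity. Dividing by $t$ and letting $t\to0$ proves the claim.
\end{proof}

\section{Escape from a stable state}\label{sec:escape}

Let $\cB$ be $\cB_\rho$ or $\cB_{2\rho}$, and put $V=N^2\one_\cB$. For $\alpha\ge0$ let $T_\alpha$ be the time at which the process is stopped by an additional clock of rate $\alpha+V(s)$. The process starts as in Theorem~\ref{thm:main}. For $\alpha>0$ define
\[
u(\xi)=\frac1{\cT}\,\E_\xi\int_0^\infty\exp\Big(-\int_0^t\big(\alpha+V(s(r))\big)\dd r\Big)\one_\cO(s(t))\,\dd t,
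\qquad M=\frac{\E T_\alpha}{\cT}.
\]
Conditioning on the first activation shows that $u$ is regular and satisfies the first of the identities
\begin{equation}\label{eq:res}
Lu=(\alpha+V)u-\frac{\one_\cO}{\cT},\qquad\mu[(\alpha+V)u]=\Phi,\qquad\mu[u]=M\mu(\cO).
\end{equation}
The second follows from $\mu[Lu]=0$, and the third from Lemma~\ref{lem:rev}.

In Sections~\ref{sec:clock} and~\ref{sec:plateau}, $\alpha=\alpha_N\in(0,1]$ is any sequence with
\begin{equation}\label{eq:standing}
M\le C,\qquad N\alpha^{\vartheta-1}=o(\cT).
\end{equation}
The aim is to show that $u$ is close to $M$ on one side of the saddle and close to $0$ on the other.

\subsection{Dependence on the remaining times}\label{sec:clock}

Put $t_N=N^{2/\vartheta}$ and $\cG=[0,t_N]^N$. By (W),
\begin{equation}\label{eq:tail}
N\int_{t_N}^\infty z(a)\,\dd a\to0 .
\end{equation}
Put $B_2=\Phi$ and $B_1=\sqrt{\Phi\mu(\cO)}$, so that $\Phi\le B_1\le e^{-cN}\mu(\cO)$.

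\begin{lemma}\label{lem:grad}
Let $g(s)$ be the conditional mean of $u$ given $s$ and $\cG$, and let $s^i$ be $s$ with unit $i$ flipped. For $p=1,2$,
\begin{equation}\label{eq:grad}
\mu\big[|u-g|^p\,\one_\cG\big]+\sum_{s,i}\mu(s)\,|g(s^i)-g(s)|^p\le N^CB_p .
\end{equation}
The same holds for $\bar u=\min(u,U)$ and its conditional mean $\bar g$, for every constant $U>0$.
\end{lemma}

\begin{proof}
\emph{Increments at activations.} For smooth convex $f$, the identity $\mu[Lf(u)]=0$ reads
\begin{equation}\label{eq:breg}
\sum_i\int w(\dd a)\,\mu_i\big[f(u+\nabla_{i,a}u)-f(u)-f'(u)\nabla_{i,a}u\big]=-\mu[f'(u)Lu].
\end{equation}
Let $G_p=\sum_i\int w(\dd a)\,\mu_i[|\nabla_{i,a}u|^p]$. The choice $f(u)=u^2$ and \eqref{eq:res} give
\[
G_2+2\mu[(\alpha+V)u^2]\le2M\Phi,
\]
and hence also $\mu[|Lu|^2]\le CN^2\Phi$.

Next take $f'(u)=\log(u+e^{-N^2})$, which lies between $-N^2$ and $u$. The right side of \eqref{eq:breg} is then at most $(N^2+M)\Phi$. The integrand on the left is at least
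\[
\frac{|\nabla_{i,a}u|^2}{2\,(u+|\nabla_{i,a}u|+e^{-N^2})}.
\]
As $\mu[1]\le e^{CN}\mu(\cO)$, the Cauchy--Schwarz inequality yields $G_1^2\le CN^2\Phi\,(N\mu(\cO)+G_1)$. Also $\mu[|Lu|]\le2\Phi$. Altogether
\begin{equation}\label{eq:Gp}
G_p+\mu[|Lu|^p]\le N^CB_p,\qquad p=1,2 .
\end{equation}

\emph{Holding one unit excited.} Estimate \eqref{eq:Gp} controls $\nabla_{i,a}u$ only for $w$-typical $a$. For a fixed delay this is a single value. To reach all $a$, let $Y$ be the process in which $Y_i=0$ throughout and the other units are activated at the rates $\gamma_j(s+e_i)$. By Lemma~\ref{lem:rev}, applied to the weights $\mu(s+e_i)$, the measure $\mu_i$ is stationary for $Y$.

If $Y$ starts at $\xi$, then $Y_r+(a-r)e_i$, $0\le r\le a$, is the original process started at $\xi+ae_i$. Both processes end at $Y_a$. Subtracting their Dynkin formulas gives
\begin{multline*}
\nabla_{i,a}u(\xi)=\E_\xi\int_0^a\Big[Lu(Y_r)-Lu\big(Y_r+(a-r)e_i\big)\\
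+\sum_j\big(\gamma_j(s+e_i)-\gamma_j(s)\big)\int\nabla_{j,a'}u(Y_r)\,w(\dd a')\Big]\dd r,
\end{multline*}
where $s$ is the configuration of $Y_r$. Here $|\gamma_j(s+e_i)-\gamma_j(s)|\le C\gamma_j(s)$. Since $z$ is nonincreasing,
\[
z(a)\int_0^a\mu_i\big[|Lu(\cdot+re_i)|^p\big]\dd r\le\mu[|Lu|^p].
\]
Jensen's inequality, the stationarity of $\mu_i$ and \eqref{eq:Gp} therefore give $z(a)\,\mu_i[|\nabla_{i,a}u|^p]\le(1+a)^pN^CB_p$. Consequently
\begin{equation}\label{eq:allgrad}
\sum_i\int_0^{t_N}z(a)\,\mu_i\big[|\nabla_{i,a}u|^p\big]\dd a\le N^CB_p .
\end{equation}
This also holds for $\bar u$, because truncation does not increase differences.

\emph{Averaging.} Given $s$, the event $\cG$ has probability $1-o(1)$ by \eqref{eq:tail}, and the remaining times are still independent on it. If $s_i=0$, then $g(s^i)-g(s)$ is an average of $\nabla_{i,a}u$. So Jensen's inequality and \eqref{eq:allgrad} bound the second term of \eqref{eq:grad}. For the first term, resample the remaining times one at a time. Each step changes $u$ by a difference $\nabla_{i,a}u-\nabla_{i,a'}u$, which \eqref{eq:allgrad} controls.
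\end{proof}

\subsection{Plateaus on both sides of the saddle}\label{sec:plateau}

\begin{lemma}\label{lem:well}
$\mu[\,|u-M\one_\cO|\,]=o(\mu(\cO))$.
\end{lemma}

\begin{proof}
By reversal, $\mu[u\one_{\cG^c}]$ equals $\Phi$ times the expected time before $T_\alpha$ during which some elapsed time exceeds $t_N$. Activations occur at total rate at most $CN$. The excitations that begin after time zero therefore contribute at most $CN\,\E T_\alpha\int_{t_N}^\infty z$. The initial remaining times have a finite moment of order $\vartheta$, and $T_\alpha$ is bounded by an independent exponential time of rate $\alpha$. So the initial excitations contribute at most $CN\alpha^{\vartheta-1}$. By \eqref{eq:standing} and \eqref{eq:tail} both contributions are $o(\cT)$. Also $\mu[g\one_{\cG^c}]=o(\mu[u])$. With Lemma~\ref{lem:grad} this gives
\begin{equation}\label{eq:ug}
\mu[\,|u-g|\,]=o(\mu(\cO)).
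\end{equation}

Now let $\cC$ be a cell with activity $P$. The component of $\{F\le F(P)\}$ containing $P$ contains a stable state. Let $\cC'$ be a fixed cell nearest to that state. By uniform continuity, $\cC$ and $\cC'$ are joined by a chain of at most $(N+1)^K$ adjacent cells on which $F\le F(P)+o(1)$.

Choose $s\in\cC$ and $s'\in\cC'$ independently and uniformly. Join them by following the chain, flipping a uniformly chosen eligible unit at each step, and then exchanging uniformly chosen pairs of mismatched units within classes. The law of this path is invariant under permutations within classes. These act transitively on the flips between two adjacent cells. By \eqref{eq:cell}, a flip at a configuration $s''$ is therefore used at most $e^{NF(P)+o(N)}\mu(s'')$ times on average. Lemma~\ref{lem:grad} with $p=1$ gives
\[
\sum_{s\in\cC}\mu(s)\,|g(s)-g_{\cC'}|\le e^{o(N)}B_1,
\]
where $g_{\cC'}$ is the uniform average of $g$ over $\cC'$.

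If the stable state differs from $P^*$, then $\cC'\subset\cB$, and \eqref{eq:cell} and \eqref{eq:res} give $\mu(\cC)g_{\cC'}\le e^{o(N)}\Phi$. If it is $P^*$, then $g_{\cC'}$ is a common number $g^*$. The cells of this second kind include those of $W$, and otherwise only cells with $F\ge H$. Outside $\cO$ their total weight is $o(\mu(\cO))$. Summing over the polynomially many cells gives
\[
\mu[\,|g-g^*\one_\cO|\,]=(1+g^*)\,o(\mu(\cO)).
\]
By \eqref{eq:ug} and $\mu[u]=M\mu(\cO)$ it follows that $g^*=M+o(1)$, which proves the lemma.
\end{proof}

The functions $\cS_\pm$ live very close to the saddle, where a loss of $e^{o(N)}$ is not affordable. There the cells are replaced by product laws.

\begin{lemma}\label{lem:saddle}
For every constant $U>0$, the function $\bar u=\min(u,U)$ satisfies
\[
-\mu\big[\psi(X^-)\,L\bar u(X)\big]=\big(\min(M,U)+o(1)\big)\,\Phi .
\]
\end{lemma}

\begin{proof}
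Call $x\in(0,1)^N$ \emph{deep} if
\[
\cF(x)+\|\nabla\cF(x)\|\log N\le\cF(x^\ddagger)-\log^3N .
\]
Let $x$ be deep. By \eqref{eq:prod}, Hoeffding's inequality and \eqref{eq:HW},
\begin{equation}\label{eq:deep}
\PP_x(s)\le e^{-\log^2N}\mu(s)/\Phi
\end{equation}
outside a set of $\PP_x$-probability at most $Ce^{-c\log^2N}$. As $\bar g$ is bounded, Lemma~\ref{lem:grad} with $p=2$ shows that $\sum_i\E_x|\bar g(s^i)-\bar g(s)|^2$ is smaller than every power of $1/N$. By the Efron--Stein inequality, so is the variance of $\bar g$ under $\PP_x$. So is the gradient of $x\mapsto\E_x\bar g$, whose $i$th component is bounded by $\E_x|\bar g(s^i)-\bar g(s)|$. Thus $\E_x\bar g$ varies by $o(1)$ along any path of deep points of polynomial length.

Let $x^\pm$ be the mean of $s$ under $\QQ_{\pm R}$. The entries of $\omega$ are $O(N^{-1/2})$, and $\omega^T\cH\omega\le-c$. For a small constant $\delta'$ and $R\le|t|\le\delta'\sqrt N$, Taylor's formula gives
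\[
\cF(x^\ddagger+t\omega)\le\cF(x^\ddagger)-ct^2,\qquad\|\nabla\cF(x^\ddagger+t\omega)\|\le C|t| .
\]
These points are deep, as are the segments of length $o(1)$ that join $x^\ddagger\pm R\omega$ to $x^\pm$. The endpoints $t=-\delta'\sqrt N$ and $t=\delta'\sqrt N$ are within $o(\sqrt N)$ of fixed interior points of $W$ and $W'$, respectively. Continue along fixed interior paths in $W$ to $P^*$ and then to $x^*$, and in $W'$ to a stable state $P'$. On these parts $\cF\le N(H-c)$ and $\|\nabla\cF\|=O(\sqrt N)$, so they are deep as well.

Under $\mu(\cdot\,|\,\cO)$, the function $\bar g$ is close in probability to $\E_{x^*}\bar g$ by Lemma~\ref{lem:gauss}(a), and to $\min(M,U)$ by Lemma~\ref{lem:well}. So $\E_{x^*}\bar g=\min(M,U)+o(1)$. At the other end, $\PP_{P'}(\cB)\to1$ and $\mu[\bar g\one_\cB]\le\Phi$, so \eqref{eq:deep} gives $\E_{P'}\bar g\to0$. Hence $\bar g-\min(M,U)\to0$ in $\QQ_{-R}$-probability and $\bar g\to0$ in $\QQ_R$-probability.

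By Lemma~\ref{lem:gauss}(b), the measures $\cS_\pm\mu/\Phi$ have uniformly integrable densities with respect to $\QQ_{\pm R}$. With \eqref{eq:S} this gives
\[
\mu[\bar g\,\cS_-]=\big(\min(M,U)+o(1)\big)\Phi,\qquad\mu[\bar g\,\cS_+]=o(\Phi).
\]
It remains to replace $\bar g$ by $\bar u(X^-)$. By \eqref{eq:tail} and the bound on the one-unit densities, $\QQ_{\pm R}(X^-\notin\cG)\to0$, so this event contributes $o(\Phi)$. On its complement, the Cauchy--Schwarz inequality, Lemma~\ref{lem:grad} and \eqref{eq:S} give
\[
\mu\big[|\bar u(X^-)-\bar g|\,\one_\cG(X^-)\,\cS_\pm\big]\le(N^C\Phi)^{1/2}\,(Ce^{-cR^2}\Phi)^{1/2}=o(\Phi).
\]
Proposition~\ref{prop:flux}, applied to $\bar u$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The law of $T_0$.} Fix $\beta>0$ and take $\alpha=\beta/\cT$. Then $u\le1/\beta$ and $M\le1/\beta$, and \eqref{eq:standing} holds. Since $\psi=1$ on $\cO$ and $\psi=0$ on $\cB$, \eqref{eq:res} and Lemma~\ref{lem:well} give
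\[
-\mu[\psi(X^-)Lu(X)]=\Phi-\alpha\,\mu[\psi(X^-)u(X)]=(1-\beta M+o(1))\,\Phi .
\]
By Lemma~\ref{lem:saddle} with $U=1/\beta$, the same quantity is $(M+o(1))\Phi$. Therefore $M\to1/(1+\beta)$, and
\[
\E\,e^{-\beta T_0/\cT}=1-\beta M\to\frac1{1+\beta}.
\]
So $T_0/\cT$ converges in law to the unit exponential distribution, for both choices of $\cB$.

\emph{The law of $T$.} Denote the two stopping times by $T_0^{\rho}$ and $T_0^{2\rho}$. Clearly $T\le T_0^\rho$. In particular $T\le N\cT$ with probability tending to one.

Passing from outside $\cB_{2\rho}$ into $\cB_\rho$ takes at least $cN$ flips. In the stationary process, the number of activations in a time interval of length $2/N$ is dominated by a Poisson variable of bounded mean. By reversal, so is the number of relaxations. The probability of $cN$ flips in such an interval is thus at most $e^{-c'N\log N}$. This bound survives a union over $e^{CN}$ intervals and the conditioning on $\cO$.

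With probability tending to one, the process therefore spends a time at least $1/N$ in $\cB_{2\rho}$ before $T$, and a clock of rate $N^2$ rings meanwhile. Then $T_0^{2\rho}\le T\le T_0^\rho$, and the first assertion follows.

\emph{The mean.} If $w$ has finite variance, take $\vartheta=1$. The second condition in \eqref{eq:standing} then holds for every $\alpha$. Fatou's lemma gives $\liminf\E T/\cT\ge1$.

Suppose that $\E T_0^\rho/\cT>1+\varepsilon$ along a subsequence, with $0<\varepsilon<1$. The number $M$ is continuous in $\alpha$, increases to $\E T_0^\rho/\cT$ as $\alpha\downarrow0$, and is at most $1/\cT$ for $\alpha=1$. Choose $\alpha$ so that $M=1+\varepsilon$, and take $U=2$. By concavity of the truncation,
\[
L\bar u\le\one\{u<2\}\,Lu\le(\alpha+V)u .
\]
As $\mu[L\bar u]=0$ and $0\le\psi\le1$,
\[
-\mu[\psi(X^-)L\bar u(X)]\le\mu[(L\bar u)_-]=\mu[(L\bar u)_+]\le\Phi .
\]
By Lemma~\ref{lem:saddle} the left side is $(1+\varepsilon+o(1))\Phi$, a contradiction. Since $T\le T_0^\rho$, the second assertion follows. \qed

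\section{Waiting time distributions and random binary networks}\label{sec:binary}

\subsection{Influence of the waiting time distribution}

\begin{corollary}\label{cor:shape}
Under the assumptions of Theorem~\ref{thm:main}, the scale $\cT$ is $\lambda_0/\lambda$ times its value for exponential waiting times of the same mean. This factor has the following properties.
\begin{itemize}
\item[\rm(a)] It does not decrease when $w$ is replaced by a mean-preserving spread.
\item[\rm(b)] It is smallest for the fixed delay $w=\delta_\tau$, where it lies strictly between $1/2$ and $1$. At fixed $\tau$ and $\lambda_0$ it is unbounded as $w$ varies.
\item[\rm(c)] If $w$ has a finite coefficient of variation $\mathrm{CV}$, it tends to $(1+\mathrm{CV}^2)/2$ as $\lambda_0\to0$. If instead $z(t)\asymp t^{-n}$ for large $t$, with $1<n<2$, it is of order $\lambda_0^{-(2-n)/(n-1)}$.
\item[\rm(d)] Given $\tau$, its values on any interval of $\lambda_0$ determine $w$.
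\end{itemize}
\end{corollary}

\begin{proof}
The factor is read off from \eqref{eq:EK}. One has $\hat z(\lambda)=\int\lambda^{-1}(1-e^{-\lambda t})\,w(\dd t)$. This decreases in $\lambda$, and the integrand is concave in $t$. A mean-preserving spread therefore cannot raise $\hat z$ or the solution of \eqref{eq:char}. This proves (a) and the extremality of $\delta_\tau$.

For the fixed delay, \eqref{eq:char} becomes
\begin{equation}\label{eq:delay}
\frac{\lambda\tau}{1-e^{-\lambda\tau}}=1+\lambda_0\tau .
\end{equation}
The left side lies strictly between $1+\lambda\tau/2$ and $1+\lambda\tau$, which gives the bounds in (b). The law with mean $\tau$ on the two points $\varepsilon\tau$ and $\tau/\varepsilon$ has $\hat z(\lambda)\le\varepsilon\tau+\varepsilon/\lambda$. For this law $\lambda\to0$ as $\varepsilon\to0$.

Next, \eqref{eq:char} can be written as
\[
\lambda_0\tau\,\hat z(\lambda)=\int_0^\infty(1-e^{-\lambda t})z(t)\,\dd t .
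\]
As $\lambda\to0$ the right side is asymptotic to $\frac\lambda2\int t^2\,w(\dd t)$ in the first case of (c), and is of order $\lambda^{n-1}$ in the second. Finally, the data in (d) give the Laplace transform $\hat z$ on an interval, and this determines $w$.
\end{proof}

The limit $\lambda_0\to0$ describes the approach to a saddle-node bifurcation. It is taken after $N\to\infty$.

\subsection{Tristable binary networks}

For an uncorrelated network the steady states are those of \cite{Christ}:
\begin{equation}\label{eq:ss}
r=\frac{\langle\hat kP\rangle}{\langle\hat k\rangle},\qquad
\frac{P_l}{1-P_l}=\gamma_0\tau\exp\Big(-\frac{1-\sigma\hat k_lr}{D}\Big).
\end{equation}
Inserting the second relation into the first gives a scalar fixed-point equation for $r$. The coupling has rank one, so a critical point of $F$ is nondegenerate exactly when the slope of the right-hand side differs from one. It is a stable state if the slope is smaller than one, and a saddle if it is larger. At a saddle, $\lambda_0$ is the positive solution of
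\begin{equation}\label{eq:rankone}
\frac{\sigma}{D\langle\hat k\rangle}\left\langle\frac{\hat k^2\,P^\ddagger(1-P^\ddagger)}{1+\lambda_0\tau\,(1-P^\ddagger)}\right\rangle=1 .
\end{equation}

In the tristable regime of a binary network, Theorem~\ref{thm:main} applies to each of the three stable states whenever the five solutions of \eqref{eq:ss} are simple and have different free energies. The two saddles have their own values of $\lambda_0$. A change of $w$ is therefore in general not a common rescaling of the three lifetimes.

As a numerical illustration, take the tristable example in Fig.~3 of \cite{Christ}: $D=0.1$, $\gamma_0\tau=1$, $\hat k_1=1/2$, $\hat k_2=1/4$, $\nu_1=0.37$ and $\sigma=5.19$. The saddles lie at $r\approx0.44$ and $r\approx0.77$, where \eqref{eq:rankone} gives $\lambda_0\tau\approx6.3$ and $\lambda_0\tau\approx1.0$. By \eqref{eq:delay}, replacing exponential waiting times by a fixed delay multiplies the lifetime of the resting state by about $0.86$, and that of the fully excited state by about $0.63$.

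\section{Conclusion}

For dense networks of two-state units, under (W), (N) and (F), the lifetime of a stable state started in local equilibrium is asymptotically exponential with the scale \eqref{eq:EK}. The barrier and the determinants depend on the waiting time only through its mean. The shape of the distribution acts through the growth rate $\lambda$ at the saddle. Thus the steady states carry no information about that shape, whereas the lifetimes, followed over a range of $\lambda_0$, determine it.

The theorem does not say which of the other stable states is reached first. It does not cover sparse networks, or parameters that approach a bifurcation as $N$ grows. For waiting times of infinite variance, convergence in law has been proved but convergence of the mean has not.

\appendix

\section{Steady states of the individual nodes}\label{app:crit}

This appendix proves Lemma~\ref{lem:crit}. Put $\tilde J=\sigma\tilde A/(DN)$, so that $\|J-\tilde J\|\to0$. Since the entries of $J$ are $O(1/N)$, every vector $a$ satisfies
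\begin{equation}\label{eq:diag}
\|J\diag(a)\|\le\|J\diag(a)\|_{\rm HS}\le C\|a\|/\sqrt N .
\end{equation}
Write $x_i=(1+e^{-h-\phi_i})^{-1}$. The critical points of $\cF$ correspond to the zeros of the map $\phi\mapsto\phi-Jx(\phi)$. At the field $\bar\phi$ belonging to $P$, this map has norm $o(\sqrt N)$.

Let $\bar\Theta=\diag(P_{l(i)}(1-P_{l(i)}))$. The matrix $I-\bar\Theta^{1/2}\tilde J\bar\Theta^{1/2}$ is the identity on vectors with zero class sums. On class-constant vectors it converges to a matrix congruent to $\nabla^2F(P)$. Hence the derivative $I-J\bar\Theta$ of the map at $\bar\phi$ has a uniformly bounded inverse. By \eqref{eq:diag}, the derivative at $\phi$ differs from it by at most $C\|\phi-\bar\phi\|/\sqrt N$. The contraction principle gives a unique zero in a ball of radius $c\sqrt N$, at distance $o(\sqrt N)$ from $\bar\phi$. Since $\phi=Jx$ at any critical point, uniqueness in terms of $x$ follows. The bound $|(Jx)_i|\le\sigma/D$ gives $c\le x_i\le1-c$.

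By \eqref{eq:diag} again, $\Theta^{1/2}J\Theta^{1/2}-\bar\Theta^{1/2}\tilde J\bar\Theta^{1/2}$ tends to zero in norm. This proves the statement on the index and shows that the eigenvalues $\alpha_n$ of $\Theta^{1/2}J\Theta^{1/2}$ stay away from $1$. They satisfy $\sum\alpha_n=0$ and $\sum\alpha_n^2\le C$. Therefore
\[
\log|\det(I-\Theta J)|=\sum_n\big(\log|1-\alpha_n|+\alpha_n\big)=O(1).
\]

At the saddle, the symmetric matrix $-\diag(x)^{1/2}\cH\diag(x)^{1/2}$ has one positive eigenvalue $\lambda_{0,N}$, and all others are negative. The vector with entries $\bar v_{l(i)}(NP^\ddagger_{l(i)})^{-1/2}$ has norm $1+o(1)$ and satisfies the eigenvalue equation for $\lambda_0$ up to an error of norm $o(1)$. So $\lambda_{0,N}\to\lambda_0$, and a unit eigenvector $e$ lies within $o(1)$ of that vector. Put $v_i=x_i^{1/2}e_i$ and $b_i=x_i^{-1/2}e_i$. The equation $(Jv)_i=(\lambda_{0,N}+(1-x_i)^{-1})b_i$ gives $|b_i|\le CN^{-1/2}$. \qed

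\section{Gaussian fluctuations}\label{app:gauss}

This appendix proves Lemma~\ref{lem:gauss}, beginning with part (b). The notation is that of Section~\ref{sec:coord}, with $\Theta=\Theta^\ddagger$.

\emph{Tilting.} Put
\[
Q(\zeta,\ell)=\tfrac12\zeta^TJ\zeta-\tfrac12\kappa\ell^2,\qquad\Lambda=\omega^TJ\zeta-\kappa\ell .
\]
Under $\PP_{x^\ddagger}$ the two terms on the right of \eqref{eq:ell} are uncorrelated, and the second has variance $\varsigma^2$. From $J\omega=\Theta^{-1}\omega+\kappa m_1b$ and \eqref{eq:FD} one finds
\[
\operatorname{Cov}(\zeta,\Lambda)=\omega,\qquad\operatorname{Cov}(\ell,\Lambda)=1,\qquad\operatorname{Var}\Lambda=\omega^TJ\omega-\kappa .
\]
With $\zeta^t=\zeta-t\omega$ and $\ell^t=\ell-t$ it follows that
\[
Q(\zeta,\ell)=Q(\zeta^t,\ell^t)+t\Lambda-\tfrac12t^2\operatorname{Var}\Lambda .
\]
Let $\QQ_t$ be the probability law proportional to $e^{t\Lambda}\PP_{x^\ddagger}$. The variable $\Lambda$ is a sum of independent centred terms of size $O(N^{-1/2})$. So $\QQ_t$ is a product law with one-unit densities $1+O(RN^{-1/2})$, and $\log\E e^{t\Lambda}=\frac12t^2\operatorname{Var}\Lambda+O(R^3N^{-1/2})$. By \eqref{eq:prod},
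\begin{equation}\label{eq:tilt}
\mathfrak m_t=(1+o(1))\,e^{Q(\zeta^t,\ell^t)}\,\one\{P(s)\in\cN,\ |\ell^t|\le1\}\,\QQ_t .
\end{equation}
Under $\QQ_t$, each $\zeta_i^t$ has mean $O(R^2/N)$. Moreover $\ell^t=\sum_i\ell_i^t$ with one-unit terms of size $O(N^{-1/2})$ and mean $O(R^2N^{-3/2})$. The covariance matrix of $(\zeta_i^t,\sqrt N\ell_i^t)$ differs from its value at $t=0$ by $O(RN^{-1/2})$.

\emph{Uniform integrability.} Let $S_l=(\nu_l\sqrt N)^{-1}\sum_{l(i)=l}\zeta_i^t$ and $Z=(S,\ell^t)$. The covariance of $Z$ is asymptotic to that of the Gaussian density proportional to $e^{-\mathcal I}$, where
\[
\mathcal I(S,r)=\sum_l\frac{\nu_lS_l^2}{2P_l^\ddagger(1-P_l^\ddagger)}+\frac{(r-m_1\,\bar b\cdot S)^2}{2\varsigma^2}.
\]
By \eqref{eq:pos} there is $\varepsilon>0$ such that
\[
\tfrac12(\zeta^t)^T\tilde J\zeta^t=\frac{\sigma}{2D}\sum_{l,m}\nu_l\nu_mq_{lm}S_lS_m\le(1-3\varepsilon)\,\mathcal I(Z)+C\qquad\text{when }|\ell^t|\le1 .
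\]
On the event in \eqref{eq:tilt}, $\|Z\|\le2\delta\sqrt N$. Apply Bernstein's inequality in a finite, sufficiently fine set of directions. For small $\delta$ and all $a>0$ this gives
\[
\QQ_t\big(\mathcal I(Z)>a,\ \|Z\|\le2\delta\sqrt N\big)\le Ce^{-(1-\varepsilon)a}.
\]
So $e^{(1-2\varepsilon)\mathcal I(Z)}$ has bounded expectation on that event. The matrix $J-\tilde J$ has entries $O(1/N)$ and norm $o(1)$. By \eqref{eq:HW}, every fixed exponential moment of $(\zeta^t)^T(J-\tilde J)\zeta^t$ stays bounded. H\"older's inequality now bounds the density in \eqref{eq:tilt} in $L^p(\QQ_t)$ for some $p>1$. Also $\QQ_t(P(s)\in\cN)\to1$.

\emph{Gaussian replacement.} Following Lindeberg's method for multilinear forms \cite{Rotar}, replace the pairs $(\zeta_i^t,\ell_i^t)$ one at a time by centred Gaussian pairs with the covariances they have at $t=0$. As $J$ has zero diagonal, the vector $((\zeta^t)^TJ\zeta^t,\ell^t)$ is affine in each pair. The contribution of pair $i$ is $(2\zeta_i^t(J\zeta^t)_i,\ell_i^t)$ and has third moment $O(N^{-3/2})$.

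For a bounded test function with three bounded derivatives, each replacement thus changes the expectation by $O(R^2N^{-3/2})$. This includes the mismatch of the first two moments, and the total error is $o(1)$. The laws are tight, and the integrability argument above applies to the Gaussian variables without the restriction to $\cN$. Hence $\mathfrak m_t[\theta(\ell-t)]$ equals, up to $o(1)$, the expectation of $\theta(\ell)e^{Q(\zeta,\ell)}$ for
\[
\zeta\sim N(0,\Theta),\qquad\ell=m_1\,b\cdot\zeta+\varsigma G,
\]
with an independent standard normal variable $G$.

\emph{The Gaussian integral.} Put $\cH'=\cH+m_1^2\,bb^T/\varsigma^2$. Since $b^T\cH^{-1}b=-1/\lambda_0$, \eqref{eq:FD} gives
\[
\det\cH'=\frac{|\det\cH|}{\kappa\varsigma^2},\qquad
\min_\zeta\Big[\tfrac12\zeta^T\cH\zeta+\frac{(r-m_1\,b\cdot\zeta)^2}{2\varsigma^2}\Big]=-\tfrac12\kappa r^2 .
\]
The matrix $\cH'$ is positive definite, because it has at most one nonpositive eigenvalue and a positive determinant. Integrating over $\zeta$ at fixed $\ell=r$ shows that the density of $\ell$, weighted by $e^{Q}$, is the constant
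\[
\frac{1}{\sqrt{2\pi}\,\varsigma}\,\big(\det\Theta\,\det\cH'\big)^{-1/2}=\sqrt{\frac{\kappa}{2\pi}}\;|\det(I-\Theta J)|^{-1/2}.
\]
This proves (b).

\emph{The stable state.} By \eqref{eq:cell}, shrinking the ball that defines $\cO$ to any smaller fixed radius removes a fraction $o(1)$ of its weight. On the smaller ball use \eqref{eq:prod} at $x^*$. The integrability and replacement arguments apply with $\ell$ omitted and without tilting, and $\nabla^2F(P^*)>0$ takes the place of \eqref{eq:pos}. They show that $e^{\zeta^TJ\zeta/2}$, restricted to that ball, is bounded in $L^p(\PP_{x^*})$ for some $p>1$ and has expectation $\det(I-\Theta^*J)^{-1/2}+o(1)$. Both statements of (a) follow. \qed

\end{document}
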